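# WASTED SPIKES IN SPARSE RECOVERY: SUPPORT-CONTAINED SPIKING LISTA NEEDS QUADRATIC SAMPLING OR NEARLY EXPONENTIAL DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking LISTA (S-LISTA) assigns a pair of integrate-and-fire neurons to each coefficient of a signed sparse vector and pays for every spike they emit. Ideally, the neurons of zero coefficients would never fire. We ask whether learned sensing, learned weights, and depth can achieve this for all $s$-sparse signals. We prove that, for every sensing matrix with $m\le c_0s^2$ rows and at least $19m$ columns, it requires depth $\exp(\Omega(s/\log^3 s))$. The same bound holds for non-spiking LISTA, whose standard convergence theory rests on this property. More generally, we determine how many spikes the best spiking network with $n$ neuron–timestep pairs must waste. Up to logarithmic factors, the answer is $\min\{s^2/m,\ s/\log n\}$. The obstruction is specific to signed coefficients: nonnegative signals can be recovered without waste at polynomial size from nearly linearly many measurements. The lower bounds follow from a geometric lemma: every convex set that is not too small under a certain heavy-tailed product measure contains a sparse vector, even after a small translation.

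## 1 INTRODUCTION

Learned ISTA (LISTA) recovers a sparse vector by a fixed number of trainable affine maps and soft-thresholding steps (Gregor & LeCun, 2010). Its standard analysis first establishes *support containment*: no iterate is nonzero outside the true support (Chen et al., 2018). That step uses a coherence condition, which requires on the order of $s^2$ measurements at sparsity $s$. Compressed sensing itself needs only about $s$, up to a logarithm.

S-LISTA (Anonymous, 2027) replaces soft-thresholding by a Signed Soft-Threshold Integrate-and-Fire (SST-IF) unit and counts the additions triggered by each spike. In this setting, support containment means that no spike is spent on a zero coefficient. The guarantee for S-LISTA inherits the coherence condition, which its authors note is only sufficient.

A coherence bound says nothing about other parameter choices. A deep network could test the measurements with different weights at every stage, stay silent while the evidence is ambiguous, and fire only when a coefficient is certainly nonzero. Silent stages trigger no spike-driven additions, so the operation count does not penalize this strategy. We ask how long such a network has to wait.

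We make three contributions. First, we prove a lower bound on wasted spikes that holds for every sensing matrix and every spiking decoder. The same argument shows that support containment with $m\le c_0s^2$ measurements requires nearly exponential depth. Second, we give constructions that match the bound, up to logarithmic factors, at all sizes from polynomial to exponential. Third, we show that the barrier disappears for nonnegative signals.

## 2 RELATED WORK

**Unfolded and spiking sparse recovery.** Chen et al. (2018) prove support containment and linear convergence under generalized coherence. Liu et al. (2019) bound the best convergence rate among networks without false positives. Fang et al. (2026) bound the firing rate of another spiking LISTA by an on-support term and an off-support term, and their ideal bound assumes that the second term vanishes. We study whether off-support activity can be eliminated at all.

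**Quadratic barriers.** The closest lower bound is due to Garg et al. (2026). For a single linear readout, possibly followed by a threshold, they prove $m=\Omega(s^2\log(D/s)/\log s)$ when the number $D$ of coefficients is large. We do not obtain their dependence on $D$, but our barrier covers nearly exponentially many stages with feedback. Rauhut (2008) gives obstructions for particular greedy rules with random matrices. Quadratic bounds for deterministic point queries apply to arbitrary decoders, but they rely on inputs that are not sparse (see Nelson et al., 2012). Our signals are exactly sparse and noiseless, so $2s$ generic measurements determine them.

**Energy of threshold circuits.** Uchizawa et al. (2006) measure the energy of a threshold circuit by its number of firing gates and relate it to linear decision trees. Uchizawa & Abe (2023) prove size–energy lower bounds for Boolean functions. Our partition of the inputs by firing history follows this viewpoint. The new step is the geometric analysis of the resulting convex cells.

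## 3 METHOD

**Notation.** We write $[D]:=\{1,\dots,D\}$, $\mathbf e_i$ for the standard basis vectors, and $H(a):=\mathbf 1\{a>0\}$. The letter $C$ denotes an absolute constant that may change between statements. Throughout, $s\ge2$ and $0<\epsilon\le B$, and we set $\ell:=\ln(2DB/\epsilon)$.

### 3.1 MOTIVATION

We observe $\mathbf y=\mathbf G\mathbf c^\star$, where $\mathbf G\in\mathbb R^{m\times D}$ and $\mathbf c^\star$ belongs to

$$\mathbb X:=\{\mathbf c\in\mathbb R^D:\ \|\mathbf c\|_0\le s,\ \|\mathbf c\|_\infty\le B\}.$$

Starting from $\mathbf c^{(0)}=\mathbf 0$, S-LISTA computes

$$\mathbf c^{(k+1)}=\mathcal T^{\rm snn}_{\theta^{(k)},\mathbf M^{(k)},T}\big(\mathbf c^{(k)}+(\mathbf W^{(k)})^\top(\mathbf y-\mathbf G\mathbf c^{(k)})\big),\qquad 0\le k<K. \tag{1}$$

Each SST-IF unit drives two non-leaky neurons for $T$ timesteps with the constant inputs $(\pm z-\theta)/M$. A neuron starts at potential zero, fires when its potential exceeds one, and resets by subtraction. For an input $x\in(0,1]$, its potential after each step lies in $(0,1]$, so it fires $\lceil Tx\rceil-1$ times. With $h:=M/T$, the decoded output is therefore

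$$\mathcal T^{\rm snn}_{\theta,M,T}(z)=\operatorname{sign}(z)\,h\,\min\big\{T,\ (\lceil(|z|-\theta)/h\rceil-1)_+\big\}. \tag{2}$$

The minimum in (2) is the number of spikes. The unit is silent exactly when $|z|\le\theta+h$.

### 3.2 SPIKING DECODERS AND WASTED SPIKES

A *spiking decoder of size $n$* consists of binary units

$$\sigma_v=H\Big(\mathbf w_v^\top\mathbf y+\sum_{v'<v}a_{vv'}\sigma_{v'}-b_v\Big),\qquad v\in[n], \tag{3}$$

with arbitrary real parameters. Each unit is either hidden or assigned to a coordinate $i(v)\in[D]$. The output is $\hat{\mathbf c}=\sum_v\alpha_v\sigma_v\mathbf e_{i(v)}$, where the sum runs over assigned units and the $\alpha_v$ are real. The decoder is *$\epsilon$-accurate* if $\|\hat{\mathbf c}-\mathbf c^\star\|_2\le\epsilon$ for all $\mathbf c^\star\in\mathbb X$.

A unit represents one neuron at one timestep. In particular, (1) is a decoder of size $2DKT$ with no hidden units.

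A spike is *wasted* if its unit is not assigned to a coordinate in $\operatorname{supp}(\mathbf c^\star)$. Hidden spikes count as wasted, since otherwise a decoder could avoid waste by relabeling its neurons. For S-LISTA, zero waste is the same as support containment.

### 3.3 THEORETICAL ANALYSIS

We state the lower bounds first and then the constructions. Appendix A contains the proofs.

**Unavoidable waste.**

**Theorem 3.1 (Wasted-spike bound).** *There is an absolute constant $c_0>0$ with the following property. Let $s\le m\le D/19$, and let $N\ge1$ be an integer such that*

$$N\le\frac{c_0s^2}{m},\qquad N\ln(n+1)\le\frac{c_0s}{\ln^3s},\qquad \epsilon<\frac{B}{2\sqrt N}.$$

*For every $\mathbf G\in\mathbb R^{m\times D}$ and every $\epsilon$-accurate decoder of size $n$, there is a signal in $\mathbb X$ on which the decoder emits at least $N$ spikes and wastes at least $N/4$ of the first $N$.*

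The theorem assumes no normalization, conditioning, or bound on the weights. Its proof allows $\mathbf w_v$ and $b_v$ to depend arbitrarily on earlier spikes, which covers leak, hard reset, and spike-triggered threshold adaptation. Accuracy is used only to ensure that every coefficient of magnitude above $\epsilon$ receives a spike. An analog correction on the selected coordinates therefore does not avoid the bound.

**Depth of support-contained networks.** Until its first nonzero iterate, an unfolded network only tests linear inequalities in $\mathbf y$. This gives a bound that does not involve $T$ and that also applies without spikes.

**Theorem 3.2 (Depth bound).** *Let $s\le m\le\min\{c_0s^2,D/19\}$ and $\mathbf G\in\mathbb R^{m\times D}$. Consider*

$$c_i^{(k+1)}=\eta_i^{(k)}\big([\mathbf W_1^{(k)}\mathbf c^{(k)}+\mathbf W_2^{(k)}\mathbf y]_i\big),\qquad \mathbf c^{(0)}=\mathbf 0,$$

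*where each function $\eta_i^{(k)}$ vanishes exactly on an interval $[-\tau_i^{(k)},\tau_i^{(k)}]$. Suppose that every $\mathbf c^\star\in\mathbb X$ satisfies $\|\mathbf c^{(K)}-\mathbf c^\star\|_\infty<B/2$ and $\operatorname{supp}(\mathbf c^{(k)})\subseteq\operatorname{supp}(\mathbf c^\star)$ for all $k\le K$. Then*

$$K\ge s^{-2}\exp\big(c_0s/\ln^3s\big).$$

Theorem 3.2 covers soft-thresholding, hard-thresholding, and SST-IF. No refinement of the coherence analysis can give a uniform, support-contained guarantee for these networks with $m=o(s^2)$ at polynomial depth.

**Matching constructions.** Let $\delta$ be the restricted isometry constant of $\mathbf G$ of order $3s$. This is the least number such that $\big|\|\mathbf G\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $3s$-sparse $\mathbf x$.

**Theorem 3.3 (Attainable waste).** *If $\delta\le1/4$, there are $\epsilon$-accurate decoders of the following three kinds.*

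1. *An S-LISTA with $\mathbf W^{(k)}=\mathbf G$, $K\le C\ell$, and $T\le4B\sqrt s/\epsilon$ that wastes at most $16\delta^2s$ spikes per stage.*
2. *For each $g\in[s]$, a decoder of size at most $e^{Cg\ell}$ that wastes at most $C\ell s/g$ spikes.*
3. *An S-LISTA with $T=1$ and $K\le e^{Cs\ell}$, stopped at its first nonzero iterate, that wastes no spike and emits at most one spike per nonzero coefficient.*

The third decoder shows that waiting does work with $m=O(s\ln(eD/s))$, at a depth whose exponent is optimal up to logarithmic factors.

Let $\operatorname{waste}(n)$ be the least worst-case number of wasted spikes, over all $\mathbf G\in\mathbb R^{m\times D}$ and all $\epsilon$-accurate decoders of size at most $n$.

**Corollary 3.4 (Size–waste tradeoff).** *Suppose that $Cs\ln(eD/s)\le m\le D/19$, $\epsilon\le B/\sqrt s$, and $\ln n\ge C\ell$. Set $\Phi:=\min\{s^2/m,\ s/\ln n\}$. Then*

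$$\frac14\left\lfloor\frac{\Phi}{C\ln^3s}\right\rfloor\ \le\ \operatorname{waste}(n)\ \le\ C\ell^2\,\Phi.$$

For example, take $m=s^{3/2}$ with $D$ and $B/\epsilon$ polynomial in $s$, and ignore logarithmic factors. Tied S-LISTA of logarithmic depth wastes about $\sqrt s$ spikes. No sensing matrix or architecture does better until $\ln n$ reaches about $\sqrt s$, and the waste vanishes only when $\ln n$ reaches about $s$.

**The role of signs.** SST-IF uses paired neurons because the coefficients are signed. The lower bounds depend on this feature.

**Proposition 3.5 (Nonnegative signals).** *There are a matrix with $m\le Cs\ln(eD/s)$ rows and a decoder of size polynomial in $D$ and $\ell$ that recovers every nonnegative signal in $\mathbb X$ to accuracy $\epsilon$ without wasting a spike.*

## 4 CONCLUSION

Below order $s^2$ measurements, keeping the neurons of zero coefficients silent requires a nearly exponential network, however the sensing matrix and weights are learned. Over a wide range of sizes, tied S-LISTA already attains the least possible waste up to logarithmic factors.

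These results are asymptotic and worst-case. They give no numerical prediction at small experimental sizes and do not exclude support containment on typical signals. The constructions assume noiseless measurements. We leave open whether the factor $\ln^3s$ can be removed, and whether the stopping rule in Theorem 3.3 is needed.

## A PROOFS FOR THE THEORETICAL ANALYSIS

The first $N$ spikes divide measurement space into convex cells. We feed the decoder a dense random vector, which is not itself an admissible signal, and select a cell of large probability. We then find an admissible signal in that cell that vanishes on many of the coordinates named by the spikes.

### A.1 SPARSE POINTS IN LARGE CONVEX SETS

Fix an integer $d$ with $s\le d\le s^2$. Choose an integer $R\ge0$ such that $q:=4^{-R}$ satisfies $s/(4d)<q\le s/d$. Let $\nu$ be the symmetric law on $\{\pm2^{-r}:0\le r\le R\}$ with

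$$\Pr(|Y|\ge2^{-r})=4^rq,\qquad r=0,\dots,R.$$

Then $\sqrt q\le|Y|\le1$ and $\mathbb EY^2\le q(R+1)$. In this subsection, $I$ is an index set with $|I|\le d$, and $A\subseteq(\operatorname{supp}\nu)^I$ satisfies $\nu^I(A)\ge e^{-t}$.

The heavy tail allows us to move the mean of $\nu$ by removing little mass.

**Lemma 1 (Tail removal).** *For every $a\in\mathbb R$, there is a decomposition $\nu=(1-\pi)\nu^0+\pi\nu^1$ into probability laws with $0\le\pi\le2|a|+16a^2/q$. Either $\pi=1$, or $\nu^0$ has mean $a$ and second moment at most $2q(R+1)$.*

*Proof.* Set $\bar\pi:=|a|+8a^2/q$. If $\bar\pi>1/2$, take $\pi=1$. Otherwise, assume by symmetry that $a\le0$.

Let $F$ be the nonincreasing quantile function of $\nu$. For $0<p\le1/2$, consider the least $r\ge0$ with $p\le4^rq/2$. It gives $F(p)\ge2^{-r}\ge\min\{1,\sqrt{q/(8p)}\}$. Hence

$$\int_0^{\bar\pi}F(p)\,dp\ \ge\ \min\{\bar\pi,\sqrt{q\bar\pi/8}\}\ \ge\ |a|.$$

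Removing the top mass $\pi$ and renormalizing leaves a law $\nu^0$ with mean $-(1-\pi)^{-1}\int_0^\pi F$. By continuity, this mean equals $a$ for some $\pi\le\bar\pi$. Since $\pi\le1/2$, we have $\nu^0\le2\nu$, which bounds the second moment. □

The next lemma combines random sparsification in the spirit of Maurey (Pisier, 1981) with the entropy approach of Marton (1996) to the convex-hull inequalities of Talagrand (1995). The conditioning step is the density-restoring argument used by Göös et al. (2016).

**Lemma 2 (Approximation outside a small set).** *For every $\mathbf a\in\mathbb R^I$, there is a point $\mathbf a+\mathbf x+\mathbf r\in\operatorname{conv}A$ with*

$$\|\mathbf x\|_0\le4\|\mathbf a\|_1+\frac{32\|\mathbf a\|_2^2}{q}+2(t+1),\qquad \|\mathbf r\|_2^2\le11q(R+1)(t+1).$$

*Proof.* Apply Lemma 1 to each $a_j$ and set $\Pi:=\sum_j\pi_j$. Let $\Omega$ contain each $j$ independently with probability $\pi_j$. Let $\nu_\Omega$ be the product of $\nu_j^1$ over $j\in\Omega$ and $\nu_j^0$ over $j\notin\Omega$. Then $\nu^I=\mathbb E\,\nu_\Omega$.

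Since $\mathbb Ee^{|\Omega|}\le e^{2\Pi}$, the event $|\Omega|>2\Pi+t+1$ has probability at most $e^{-t-1}$. Also, $e^{-t}-e^{-t-1}\ge e^{-t-1}$. We can therefore fix an outcome $\Omega$ of positive probability with

$$|\Omega|\le2\Pi+t+1,\qquad \nu_\Omega(A)\ge e^{-t-1}.$$

Among all $J\subseteq I$ and all assignments $\boldsymbol\xi_J$ of positive probability, maximize $e^{-|J|}\nu_\Omega(A\mid\mathbf Y_J=\boldsymbol\xi_J)$. Let $\mu$ be the maximizing conditional law, which is again a product measure. Comparison with $J=\emptyset$ gives $|J|\le t+1$ and $\mu(A)\ge e^{-t-1}$.

Set $Q:=\mu(\cdot\mid A)$. For $j\notin J$, maximality shows that the marginal density

$$f_j(\xi):=\frac{dQ_j}{d\mu_j}(\xi)=\frac{\mu(A\mid Y_j=\xi)}{\mu(A)}$$

is at most $e$. On $[0,e]$ we have $(f-1)^2\le2e\,(f\ln f-f+1)$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_{j\notin J}\mathbb E_{\mu_j}(f_j-1)^2\le2e\sum_j\mathrm{KL}(Q_j\|\mu_j)\le2e\,\mathrm{KL}(Q\|\mu)\le2e(t+1).$$

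Let $\mathbf z:=\mathbb E_Q\mathbf Y\in\operatorname{conv}A$. For $j\notin\Omega\cup J$, the law $\mu_j=\nu_j^0$ has mean $a_j$. Cauchy–Schwarz gives

$$(z_j-a_j)^2=\big(\mathbb E_{\mu_j}[(f_j-1)Y_j]\big)^2\le2q(R+1)\,\mathbb E_{\mu_j}(f_j-1)^2.$$

Take $\mathbf x$ and $\mathbf r$ to be the restrictions of $\mathbf z-\mathbf a$ to $\Omega\cup J$ and to its complement. The bounds follow because $4e<11$. □

A cell may be very thin, so approximate membership is not enough. To remove the remainder we use a coarse, elementary form of the principle that large convex sets have coordinate projections containing cubes (see Rudelson & Vershynin, 2006).

**Lemma 3 (A cube in a projection).** *There are $J_0\subseteq I$ with $|J_0|\le2t$ and $\mathbf z_0\in\operatorname{conv}A$ with the following property. Whenever $\|\mathbf v\|_\infty\le\sqrt q/d$, some point of $\operatorname{conv}A$ agrees with $\mathbf z_0+\mathbf v$ outside $J_0$.*

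*Proof.* We choose indices greedily. Given $j_1,\dots,j_{k-1}$, look for a vector $\mathbf w_k$ that vanishes on these indices and satisfies

$$\|\mathbf w_k\|_\infty=1,\qquad \max_{\mathbf z,\mathbf z'\in A}\mathbf w_k^\top(\mathbf z-\mathbf z')<2\sqrt q.$$

If one exists, let $j_k$ be an index at which it has modulus one. Let $J_0$ be the set of chosen indices when the process stops.

Reveal $\mathbf Y\sim\nu^I$ first outside $J_0$, and then on $J_0$ in reverse order of selection. When $j_k$ is reached, all other coordinates in $\operatorname{supp}(\mathbf w_k)$ are known. Membership in $A$ therefore confines $Y_{j_k}$ to a known interval of length less than $2\sqrt q$. Such an interval contains atoms of only one sign, so it has probability at most $1/2$. Thus $e^{-t}\le2^{-|J_0|}$, and $|J_0|\le2t$.

Let $I':=I\setminus J_0$, which we may assume is nonempty, and let $P$ be the projection of $\operatorname{conv}A$ onto $\mathbb R^{I'}$. Because the process stopped, the support function of $P-P$ is at least $2\sqrt q\,\|\mathbf w\|_\infty$. Hence $2\sqrt q\,\mathbf e_j\in P-P$ for every $j\in I'$.

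Choose $\mathbf z_j^\pm\in\operatorname{conv}A$ whose difference projects to $2\sqrt q\,\mathbf e_j$, and let $\mathbf z_0$ be the average of the midpoints $(\mathbf z_j^++\mathbf z_j^-)/2$. The point

$$\frac1{|I'|}\sum_{j\in I'}\left[\frac{\mathbf z_j^++\mathbf z_j^-}{2}+\frac{|I'|\,v_j}{2\sqrt q}\,(\mathbf z_j^+-\mathbf z_j^-)\right]$$

agrees with $\mathbf z_0+\mathbf v$ on $I'$. Each bracket lies on the segment between $\mathbf z_j^-$ and $\mathbf z_j^+$, so the point belongs to $\operatorname{conv}A$. □

**Lemma 4 (Exact sparse point).** *There are absolute constants $c_1>0$ and $s_1$ such that the following holds for $s\ge s_1$. If $\nu^I(A)\ge\exp(-c_1s/\ln^3s)$ and $\|\mathbf a\|_2\le s/(200\sqrt d)$, then some $\mathbf z\in\operatorname{conv}A$ satisfies $\|\mathbf z-\mathbf a\|_0\le s/2$.*

*Proof.* Set $t:=c_1s/\ln^3s$ and $\omega:=s/\sqrt d\in[1,\sqrt s]$. Then $\omega^2/(4s)<q\le\omega^2/s$. Define

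$$\phi(\zeta):=(4\zeta+128\zeta^2)s+2(t+1),\qquad \zeta_0:=\sqrt{11(R+1)(t+1)/s}.$$

For a target of norm at most $\zeta\omega$, Lemma 2 gives $\|\mathbf x\|_0\le\phi(\zeta)$ and $\|\mathbf r\|_2\le\zeta_0\omega$. We take $s_1$ large enough that $t\ge1$. Since $4^R<4s$, we then have $\zeta_0=O(\sqrt{c_1}/\ln s)$, and we may assume $\zeta_0\le1$.

We claim that, for every $k\ge1$ and every target $\mathbf b$ with $\|\mathbf b\|_2\le\zeta\omega$, there is a point $\mathbf b+\mathbf x+\mathbf r\in\operatorname{conv}A$ with

$$\|\mathbf x\|_0\le\phi(2\zeta)+(k-1)\phi(2\zeta_0),\qquad \|\mathbf r\|_2\le2^{1-k}\zeta_0\omega. \tag{4}$$

The case $k=1$ follows from Lemma 2. To pass from $k$ to $k+1$, use Lemma 2 to obtain a point $2\mathbf b+\mathbf x_1+\mathbf r_1$. Then use the claim for $k$ with target $-\mathbf r_1$ to obtain a point $-\mathbf r_1+\mathbf x_2+\mathbf r_2$. Their midpoint is $\mathbf b+(\mathbf x_1+\mathbf x_2)/2+\mathbf r_2/2$, which satisfies (4) for $k+1$.

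Now take $J_0$ and $\mathbf z_0$ from Lemma 3, and set

$$\gamma:=\frac1{200s},\qquad \mathbf b:=\frac{\mathbf a-\gamma\mathbf z_0}{1-\gamma},\qquad k:=\lceil\log_2(800s^4)\rceil.$$

Since $\|\mathbf z_0\|_2\le\sqrt d\le s$, we have $\|\mathbf b\|_2\le3\omega/200$. Let $\mathbf z_1=\mathbf b+\mathbf x+\mathbf r$ be the point given by (4). Our choice of $k$ ensures that

$$\|\mathbf r\|_\infty/\gamma\le\frac1{2s^{5/2}}\le\frac{\sqrt q}{d}.$$

Lemma 3 therefore provides $\mathbf z_2\in\operatorname{conv}A$ that agrees with $\mathbf z_0-(1-\gamma)\mathbf r/\gamma$ outside $J_0$.

Set $\mathbf z:=(1-\gamma)\mathbf z_1+\gamma\mathbf z_2$. Outside $J_0$, we have $\mathbf z-\mathbf a=(1-\gamma)\mathbf x$. Using $\phi(0.03)\le s/4+2(t+1)$, we obtain

$$\|\mathbf z-\mathbf a\|_0\le\frac s4+2(t+1)+k\,\phi(2\zeta_0)+2t\le\frac s4+O(\sqrt{c_1}\,s).$$

This is at most $s/2$ for a sufficiently small absolute $c_1$. □

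### A.2 CONVEX COVERS OF MEASUREMENT SPACE

We use two published results.

- **Reweighting** (Cohen et al., 2015, Lemma 1). Let $\mathbf g_1,\dots,\mathbf g_d\in\mathbb R^m$ and $\alpha>0$. There are weights $\lambda_j\in[0,1]$, at most $m/\alpha$ of which differ from one, such that $\lambda_j^2\,\mathbf g_j^\top\mathbf S^+\mathbf g_j\le\alpha$ for all $j$. Here $\mathbf S:=\sum_j\lambda_j^2\mathbf g_j\mathbf g_j^\top$ and $\mathbf S^+$ is its pseudoinverse.
- **Partition** (Marcus et al., 2015, Corollary 1.5). If $\sum_j\mathbf f_j\mathbf f_j^\top=\mathbf I$ and $\|\mathbf f_j\|_2^2\le\alpha$, then the indices split into two parts, each satisfying $\|\sum\mathbf f_j\mathbf f_j^\top\|_2\le(1/\sqrt2+\sqrt\alpha)^2$.

Fix $c_0:=\min\{c_1,\ 1/s_1,\ 10^{-6}\}$.

**Theorem A.1 (Ambiguous cell).** *Let $s\le m\le D/19$, let $1\le N\le c_0s^2/m$ be an integer, and let $\mathbf G\in\mathbb R^{m\times D}$. Suppose that $\mathbb R^m$ is covered by at most $\exp(c_0s/\ln^3s)$ convex sets. For one of these sets $\mathcal C$, the family*

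$$\mathbb X_{\mathcal C}:=\{\mathbf c\in\mathbb X:\ \operatorname{supp}(\mathbf c)\subseteq[19m],\ \mathbf G\mathbf c\in\mathcal C\}$$

*has both of the following properties.*

*(a) For every $U\subseteq[D]$ with $|U|<N$, there are $\mathbf c\in\mathbb X_{\mathcal C}$ and $j\notin U$ with $|c_j|\ge B/(2\sqrt N)$.*

*(b) For every list $i_1,\dots,i_N\in\{0\}\cup[D]$, possibly with repetitions, there is $\mathbf c\in\mathbb X_{\mathcal C}$ such that at least $N/4$ entries of the list lie outside $\operatorname{supp}(\mathbf c)$.*

*Proof.* Keep only the first $d:=19m$ columns of $\mathbf G$. The hypotheses give $s\ge s_1$, $s\le d\le s^2$, $N\le s/2$, and

$$\sqrt{N/2}\le\frac{s}{200\sqrt d}. \tag{5}$$

*Normalization.* Reweight the columns with $\alpha=1/18$, and set $\boldsymbol\Lambda:=\operatorname{diag}(\lambda_j)$. At least $m$ weights equal one. The vectors $\mathbf f_j:=(\mathbf S^+)^{1/2}\lambda_j\mathbf g_j$ satisfy the same linear relations as the columns of $\mathbf G\boldsymbol\Lambda$. On their span, $\sum_j\mathbf f_j\mathbf f_j^\top=\mathbf I$, and $\|\mathbf f_j\|_2^2\le1/18$.

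The partition theorem gives $[d]=I_1\sqcup I_2$ such that each partial sum has norm at most $8/9$. Each partial sum is therefore at least $\mathbf I/9$.

*Choice of the cell.* Set $\beta:=B/(2\sqrt N)$ and draw $\mathbf Y\sim\nu^{[d]}$. Choose $\mathcal C$ such that

$$\Pr(\beta\mathbf G\boldsymbol\Lambda\mathbf Y\in\mathcal C)\ge\exp(-c_1s/\ln^3s).$$

*Prescribing a few coordinates.* Let $J$ be contained in one part, say $I_1$, with $|J|\le N$. By averaging, there is $\boldsymbol\xi\in(\operatorname{supp}\nu)^J$ for which the slice

$$A:=\{\mathbf z\in(\operatorname{supp}\nu)^{[d]\setminus J}:\ \beta\mathbf G\boldsymbol\Lambda(\boldsymbol\xi,\mathbf z)\in\mathcal C\}$$

has measure at least $\exp(-c_1s/\ln^3s)$. Let $\mathbf v\in[-1,1]^J$ be any vector such that $\mathbf b:=\sum_{j\in J}v_j\mathbf f_j$ satisfies $\|\mathbf b\|_2^2\le N/18$. We show that

$$\text{some }\mathbf c\in\mathbb X_{\mathcal C}\text{ has }c_j=\beta\lambda_j(\xi_j+v_j)\text{ for all }j\in J. \tag{6}$$

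Let $\boldsymbol\Sigma:=\sum_{j\in I_2}\mathbf f_j\mathbf f_j^\top$. Define $\mathbf a\in\mathbb R^{[d]\setminus J}$ by $a_j:=\mathbf f_j^\top\boldsymbol\Sigma^{-1}\mathbf b$ on $I_2$ and $a_j:=0$ elsewhere. Then

$$\sum_ja_j\mathbf f_j=\mathbf b,\qquad \|\mathbf a\|_2^2=\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf b\le N/2.$$

By (5) and Lemma 4, there is $\mathbf z\in\operatorname{conv}A$ with $\|\mathbf z-\mathbf a\|_0\le s/2$. Set

$$\mathbf c:=\beta\boldsymbol\Lambda(\boldsymbol\xi+\mathbf v,\ \mathbf z-\mathbf a).$$

Since $\mathbf G\boldsymbol\Lambda(\mathbf v,-\mathbf a)=\mathbf 0$ and $\mathcal C$ is convex, $\mathbf G\mathbf c=\beta\mathbf G\boldsymbol\Lambda(\boldsymbol\xi,\mathbf z)\in\mathcal C$. Moreover,

$$\|\mathbf c\|_0\le N+s/2\le s,\qquad \|\mathbf c\|_\infty\le\beta\max\{2,\ 1+\sqrt{N/2}\}\le B.$$

This proves (6).

*Property (a).* Choose $j\in[d]\setminus U$ with $\lambda_j=1$, which is possible because $|U|<m$. Apply (6) with $J=\{j\}$ and $v_j=\operatorname{sign}(\xi_j)$.

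*Property (b).* Suppose that $N'$ entries of the list lie in $[d]$. The other entries are automatically outside the support. One of the two parts contains at least $N'/2$ entries. Let $J$ be the set of their values.

For independent uniform signs $\chi_j$,

$$\mathbb E\Big\|\sum_{j\in J}\chi_j\xi_j\mathbf f_j\Big\|_2^2\le N/18.$$

Fix signs that achieve this bound. After reversing all of them if necessary, at least $N'/4$ list entries have sign $-1$. Apply (6) with $v_j=\chi_j\xi_j$. The resulting signal vanishes at these entries, and $N-N'+N'/4\ge N/4$. □

### A.3 PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 3.1.* For each $\mathbf y\in\mathbb R^m$, record the set $V$ of the first $N$ firing units, or of all firing units if fewer than $N$ fire. There are at most $(n+1)^N$ possible records.

A record fixes every spike up to the last element of $V$ when $|V|=N$, and it fixes all spikes otherwise. Substituting these values into (3) describes the inputs with that record by linear inequalities. The records therefore partition $\mathbb R^m$ into convex sets.

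Let $\mathcal C$ be the set given by Theorem A.1, and let $V$ be its record. If $|V|<N$, apply (a) to the coordinates assigned to $V$. This gives a signal with $\hat c_j=0$ and $|c_j|>\epsilon$, contradicting accuracy. Hence $|V|=N$. Apply (b) to the list of assigned coordinates, writing $0$ for each hidden unit. □

*Proof of Theorem 3.2.* List the inequalities

$$\pm[\mathbf W_2^{(k)}\mathbf y]_i\le\tau_i^{(k)},\qquad i\in[19m],\quad 0\le k<K,$$

in order of increasing $k$. Partition $\mathbb R^m$ according to the first violated inequality, with one further cell in which none is violated. This gives $38mK+1\le s^2K$ convex sets.

Suppose that $s^2K<\exp(c_0s/\ln^3s)$, and take $\mathcal C$ from Theorem A.1 with $N=1$. For signals in $\mathbb X_{\mathcal C}$, support containment forces all coordinates outside $[19m]$ to remain zero. The iterates therefore vanish until a listed inequality is violated.

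If no inequality is violated in $\mathcal C$, the output is zero, and (a) contradicts accuracy. Otherwise, let $(k,i)$ be the first violation. Then $c_i^{(k+1)}\ne0$ for every signal in $\mathbb X_{\mathcal C}$. By (b), one of these signals has $c_i^\star=0$, contradicting support containment. □

### A.4 PROOFS OF THE UPPER BOUNDS

The first two constructions adapt standard analyses of iterative thresholding (Blumensath & Davies, 2009; Ndaoud, 2020). They use the following consequence of the definition of $\delta$:

$$\|[(\mathbf I-\mathbf G^\top\mathbf G)\mathbf x]_V\|_2\le\delta\|\mathbf x\|_2\qquad\text{if }|V\cup\operatorname{supp}(\mathbf x)|\le3s. \tag{7}$$

Write $S:=\operatorname{supp}(\mathbf c^\star)$.

*Proof of Theorem 3.3, part 1.* Set $E_k:=B\sqrt s\,2^{-k}$ and $h_k:=E_k/(4\sqrt s)$. Choose

$$K:=\lceil\log_2(B\sqrt s/\epsilon)\rceil,\qquad T:=2^{K+1},\qquad \theta^{(k)}:=0,\qquad M_i^{(k)}:=Th_k.$$

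Then $M_i^{(k)}\ge B$ for $k<K$. We prove by induction that $\|\mathbf c^{(k)}-\mathbf c^\star\|_2\le E_k$ and that $\mathbf c^{(k)}$ has at most $s$ nonzero entries outside $S$. Both statements hold at $k=0$.

The preactivation is $\mathbf c^\star+\boldsymbol\xi$, where $\boldsymbol\xi:=(\mathbf I-\mathbf G^\top\mathbf G)(\mathbf c^{(k)}-\mathbf c^\star)$. By (2), the active coordinates outside $S$ form the set $U:=\{i\notin S:|\xi_i|>h_k\}$. If $U$ had at least $s$ elements, applying (7) to $s$ of them would give $E_k/4<\delta E_k$. Thus $|U|<s$, and (7) gives $\|\boldsymbol\xi_{S\cup U}\|_2\le\delta E_k$.

On $U$, the output has modulus at most $|\xi_i|$. On $S$, clipping to $[-M_i^{(k)},M_i^{(k)}]$ does not increase the error, and rounding adds at most $h_k$. Hence

$$\|\mathbf c^{(k+1)}-\mathbf c^\star\|_2\le\delta E_k+\sqrt s\,h_k\le E_{k+1}.$$

The number of wasted spikes at this stage is at most

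$$\sum_{i\in U}\frac{|\xi_i|}{h_k}\le\sum_{i\in U}\frac{\xi_i^2}{h_k^2}\le16\delta^2s.\qquad\square$$

For the other two parts, set $h:=B/\lceil32sB/\epsilon\rceil$. Let $\mathcal Q_g$ be the set of vectors with at most $g$ nonzero entries, all in $h\mathbb Z\cap[-B,B]$. Then $|\mathcal Q_g|\le e^{Cg\ell}$. Let $\bar{\mathbf c}\in\mathcal Q_s$ be the coordinatewise rounding of $\mathbf c^\star$. It is supported in $S$ and satisfies $\|\bar{\mathbf c}-\mathbf c^\star\|_2\le h\sqrt s/2$. Admissible measurements are bounded, so one unit can silence a later unit through a sufficiently negative weight.

*Proof of Theorem 3.3, part 2.* Write $s=g_1+\dots+g_b$ with $b=\lceil s/g\rceil$ and $1\le g_r\le g$. Given a current estimate $\mathbf c\in\mathcal Q_s$, initially zero, define

$$\mathbf z:=\mathbf c+\mathbf G^\top(\mathbf y-\mathbf G\mathbf c),\qquad \psi(\mathbf u):=2\mathbf z^\top\mathbf u-\|\mathbf u\|_2^2.$$

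By (7), $\psi(\mathbf u)\le\|\mathbf z_{\operatorname{supp}(\mathbf u)}\|_2^2<3sB^2$ for all $\mathbf u\in\mathcal Q_s$.

One round consists of $b$ blocks of hidden units. Block $r$ has one unit for each pair $(\lambda,\mathbf u)$ with $\lambda\in h^2\mathbb Z\cap[-h^2,3sB^2]$ and $\mathbf u\in\mathcal Q_{g_r}$, in order of decreasing $\lambda$. The unit fires if $\psi(\mathbf u)>\lambda$, unless it has been silenced. It is silenced by any earlier spike in its block, and by any earlier spike in the round whose vector has support meeting $\operatorname{supp}(\mathbf u)$.

Because $\psi(\mathbf 0)=0$, exactly one unit fires in each block. Its score is within $h^2$ of the best available score. Let the next estimate $\mathbf c^+\in\mathcal Q_s$ be the sum of the selected vectors. It is linear in the spikes, so the next round also has the form (3).

The score is additive over coordinates. Sort the coordinates by their best possible contribution, and divide the first $s$ into consecutive groups of sizes $g_1,\dots,g_b$. Before block $r$, at most $g_1+\dots+g_{r-1}$ coordinates are unavailable. The best available score is therefore at least the total contribution of group $r$. Summing over blocks gives $\psi(\mathbf c^+)\ge\psi(\bar{\mathbf c})-sh^2$.

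With $\boldsymbol\Delta:=\mathbf c^+-\bar{\mathbf c}$, this inequality and (7) give

$$\|\boldsymbol\Delta\|_2^2\le2(\mathbf z-\bar{\mathbf c})^\top\boldsymbol\Delta+sh^2\le\big(2\delta\|\mathbf c-\mathbf c^\star\|_2+h\sqrt s\big)\|\boldsymbol\Delta\|_2+sh^2.$$

It follows that $\|\mathbf c^+-\mathbf c^\star\|_2\le\frac12\|\mathbf c-\mathbf c^\star\|_2+3h\sqrt s$. After $\lceil\log_2(4sB/\epsilon)\rceil$ rounds, the error is at most $\epsilon':=\epsilon/(2\sqrt s)$.

For each coordinate $i$ and grid value $a$ with $|a|>\epsilon'$, add an output unit of amplitude $a$. It fires when a vector selected in the last round has $i$-th entry $a$. These output spikes are all assigned to $S$, and the output error is at most $\epsilon'+\sqrt s\,\epsilon'\le\epsilon$. Only the $O(\ell s/g)$ hidden spikes are wasted, and the size is at most $e^{Cg\ell}$. □

*Proof of Theorem 3.3, part 3.* Set $\zeta:=sh^2$ and $\epsilon':=2\sqrt\zeta\le\epsilon/(16\sqrt s)$. Use the levels $\lambda=\epsilon^2/2+j\zeta$, for $j=0,1,\dots$, up to the first level that is at least $2sB^2$.

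Create one stage for each level $\lambda$ and each $\mathbf u\in\mathcal Q_s$, in order of decreasing $\lambda$, with $T=1$ and $\theta=0$. If $|u_i|>\epsilon'$, choose the scale and the $i$-th weight column as

$$M_i:=|u_i|,\qquad \mathbf w_i:=\frac{2u_i\,\mathbf G\mathbf u}{\lambda+\|\mathbf G\mathbf u\|_2^2}.$$

For the other coordinates, take $M_i:=1$ and $\mathbf w_i:=\mathbf 0$.

Define $\psi(\mathbf u):=\|\mathbf y\|_2^2-\|\mathbf y-\mathbf G\mathbf u\|_2^2$, and say that a stage *passes* if $\psi(\chi\mathbf u)>\lambda$ for some sign $\chi$. Suppose that its input iterate is zero. By (2), the stage is silent unless it passes. If it passes, it outputs the entries of $\chi\mathbf u$ whose modulus exceeds $\epsilon'$, using one spike for each. Note also that $\psi(\bar{\mathbf c})\ge\|\mathbf y\|_2^2-\zeta$.

If no stage passes, then $\frac34\|\mathbf c^\star\|_2^2\le\|\mathbf y\|_2^2\le\epsilon^2/2+\zeta\le\frac34\epsilon^2$. The zero output is then accurate.

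Otherwise, consider the first stage that passes. It is not at the top level, since $\|\mathbf y\|_2^2<2sB^2$. The preceding level gives $\psi(\bar{\mathbf c})\le\lambda+\zeta$. Hence $\|\mathbf y-\chi\mathbf G\mathbf u\|_2^2\le2\zeta$, and so $\|\mathbf c^\star-\chi\mathbf u\|_2\le\epsilon'$.

Passing also implies $\|\mathbf y\|_2^2>\epsilon^2/2$, so $\|\mathbf c^\star\|_\infty>\epsilon/(2\sqrt s)>2\epsilon'$. Thus $\|\mathbf u\|_\infty>\epsilon'$, and the network fires and stops at this stage. Every firing coordinate lies in $S$, and the error is at most $\epsilon'+\sqrt s\,\epsilon'\le\epsilon$.

There are at most $e^{Cs\ell}$ stages. The stopping rule has the form (3) when each spike silences all later stages. □

*Proof of Corollary 3.4.* For the lower bound, take $N:=\lfloor\Phi/(C\ln^3s)\rfloor$. If $N\ge1$ and $C$ is large enough, the first two conditions of Theorem 3.1 hold and $N<s/4$. The latter gives $\epsilon<B/(2\sqrt N)$, so the theorem applies.

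For the upper bound, a normalized Gaussian matrix satisfies $\delta^2\le C_1s\ln(eD/s)/m$ with positive probability, for an absolute constant $C_1$ (Foucart & Rauhut, 2013, Theorem 9.2). Our assumption on $m$ gives $\delta\le1/4$. Part 1 of Theorem 3.3 then has size $e^{O(\ell)}$ and waste $O(\ell^2s^2/m)$.

Let $C_2$ be the constant of Theorem 3.3. If $\ln n\ge C_2s\ell$, part 3 gives zero waste. Otherwise, part 2 with $g=\lfloor\ln n/(C_2\ell)\rfloor$ gives waste $O(\ell^2s/\ln n)$. □

### A.5 NONNEGATIVE SIGNALS

*Proof of Proposition 3.5.* There is a family of $O(s\ln(eD/s))$ subsets of $[D]$ such that every nonempty set of at most $s$ coordinates meets some member in exactly one point (Clementi et al., 2001). For each member $U$, measure the three moments $\sum_{j\in U}j^pc_j^\star$ for $p=0,1,2$, as in the singleton test of Ganguly (2007).

Let $\mathbf r$ be $\mathbf c^\star$ minus the output accumulated so far. For $i\in U$, the quantity

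$$L_{U,i}(\mathbf r):=\sum_{j\in U}\big(1-(j-i)^2\big)r_j$$

is affine in $\mathbf y$ and the earlier spikes. It is at most $r_i$ whenever $\mathbf r\ge\mathbf 0$. For $h>0$, the unit $(U,i,h)$ fires if $L_{U,i}(\mathbf r)>h$, and it then adds $h$ to output coordinate $i$. Such units keep $\mathbf r$ nonnegative and coordinatewise nonincreasing, and they fire only on the support.

Set $\epsilon':=\epsilon/\sqrt s$, $\Gamma:=4sD^2$, and $\epsilon_0:=\epsilon'\Gamma^{-s}$. One *sweep* contains a unit for every $U$, every $i\in U$, and every $h=B2^{-p}\ge\epsilon_0/4$ with $p\in\mathbb N$.

Suppose that a sweep begins with $\|\mathbf r\|_\infty>\epsilon'$. One of the $s$ intervals $(\epsilon'\Gamma^{-k-1},\epsilon'\Gamma^{-k}]$, $0\le k<s$, contains no entry of $\mathbf r$. Write this interval as $(\tau/\Gamma,\tau]$. Some $U$ meets $\{j:r_j>\tau\}$ in a single index $i$. Throughout the sweep,

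$$L_{U,i}(\mathbf r)\ge r_i-sD^2\tau/\Gamma=r_i-\tau/4.$$

Let $a>\tau$ be the value of $r_i$ at the start of the sweep, and choose an available $h\in[a/4,a/2]$. When the unit $(U,i,h)$ is reached, either $r_i\le3a/4$ already, or $L_{U,i}(\mathbf r)>a/2$ and the unit fires. In both cases the sweep ends with $r_i\le3a/4$.

Since $a>\epsilon_0$, each coordinate can undergo this reduction at most $\lceil\log_{4/3}(B/\epsilon_0)\rceil$ times. After $s$ times that many sweeps, $\|\mathbf r\|_\infty\le\epsilon'$, and hence $\|\mathbf r\|_2\le\epsilon$. Finally, $\ln(B/\epsilon_0)=O(s\ell)$, so the total size is polynomial in $D$ and $\ell$. □
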